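# Causal Generative Models of Equal Capacity Are Identifiable, with Three Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an identifiability theorem for causal generative models that assumes no particular form for the mechanisms. Take a finite-parameter model of a cause and its effect, with positive analytic densities that are given in closed form or are closed under changes of location and scale. For almost all parameters, no anticausal model with as few parameters generates the same distribution, with three exceptions. The model is linear Gaussian after a change of variables, or it carries Kibble's bivariate gamma law, or the law of the effect ignores the parameters of the cause. All three exceptions occur. For location-scale models the theorem extends to arbitrary directed acyclic graphs. As a consequence, causal generative neural networks with Gaussian output noise are generically identifiable, for every depth, width and nonconstant analytic activation.

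## 1 Introduction

Generative networks are flexible enough to fit a joint distribution in either causal direction. Causal Generative Neural Networks (CGNNs) nevertheless orient an edge by training two networks of the same size, one per direction, and keeping the better fit [Goudet et al., 2017a]. In their experiments the causal direction wins as long as the common size is moderate. The authors ask for sufficient identifiability conditions, and the long version of their work leaves identifiability within a Markov equivalence class open [Goudet et al., 2017b].

Known identifiability theorems treat one functional form at a time. They cover linear mechanisms [Shimizu et al., 2006], additive noise [Hoyer et al., 2009; Peters et al., 2014], post-nonlinear models and networks that reduce to them [Zhang and Hyvärinen, 2009; Galanti et al., 2020], location-scale noise [Immer et al., 2023; Xi et al., 2025], and conditional exponential families [Bodik and Chavez-Demoulin, 2023]. See [Ni, 2026] for a recent account. A different line of work postulates that the causal factorization has the shorter description [Janzing and Schölkopf, 2010], or compares marginal likelihoods under independent priors [Dhir et al., 2024; Tran et al., 2025]. These criteria apply to any model class, but they can end in a tie, as they do for linear Gaussian models. To our knowledge, the model classes for which parameter counts tie have not been determined.

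The aim of this paper is to **determine when an anticausal model can be as small as the causal one**. We define the capacity of an architecture as its number of effective parameters (Section 2). A tie in capacity forces two exponential families into the model, each mapped into the other by conditioning, and we classify such pairs (Section 3). This gives the identifiability theorems for two variables, for general graphs, and for neural networks (Section 4). The earlier theorems allow infinite-dimensional classes of a special form, so they are not special cases of ours. Ours needs finitely many parameters and no special form.

The closest mathematical work concerns *cuts*, which are statistics whose marginal and conditional laws vary independently [Barndorff-Nielsen, 1978; Dawid and Lauritzen, 1993]. Geiger and Heckerman [2002] characterize the priors that respect all such factorizations of the Gaussian model. Bar-Lev et al. [1994] classify the natural exponential families in which each coordinate is a cut, and Darolles et al. [2006] study the related reversible autoregressions. Our Proposition 3 is a case of the classification of Bar-Lev et al., for which we include a short proof. The new steps are to derive the exponential structure from a parameter count, and to treat statistics of arbitrary dimension.

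## 2 The language of capacity: architectures

### 2.1 Modules and their dimension

Each variable $X_1,\dots,X_d$ takes values in an open interval. A **module** for $X_i$ is a family of conditional densities $k_b(x_i\mid x_{\mathrm{Pa}(i)})$, with $b$ in a connected open subset of a Euclidean space (possibly a point). We require $k_b$ to be positive and jointly real-analytic in $(b,x)$, and to depend on each parent for some $b$. The **dimension** of the module is the maximum over $b$ of the dimension of the span of the functions $\partial_{b_l}\log k_b$. Redundant parameters are therefore not counted.

An **architecture** $\mathcal M$ consists of a directed acyclic graph (DAG) $\mathcal G$ and one module per node. Its parameters $\theta=(\theta_1,\dots,\theta_d)$ vary independently, and $P_\theta$ is the product of the $d$ kernels. We write $\dim\mathcal M$ for the sum of the dimensions of the modules.

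An architecture $\mathcal M'$ on a graph $\mathcal H$ **imitates** $\mathcal M$ if the set of $\theta$ for which $\mathcal M'$ generates $P_\theta$ has positive Lebesgue measure.

We will impose one of two conditions on the true architecture $\mathcal M$. Neither is imposed on $\mathcal M'$.

- $\mathcal M$ is **affine-closed** if all variables range over $\mathbb R$ and the output of each module can be shifted and rescaled. Precisely, there is a continuous map $(b,\mu,s)\mapsto b^{\mu,s}$, for $\mu\in\mathbb R$ and $s>0$, such that $b^{0,1}=b$ and $k_{b^{\mu,s}}$ is the image of $k_b$ under $x_i\mapsto\mu+sx_i$.
- $\mathcal M$ is **tame** if all the functions $x\mapsto P_\theta(x)$ are definable in one o-minimal expansion of the real exponential field. This covers densities built from algebraic operations, $\exp$, $\log$, derivatives and inverse functions [Wilkie, 1996].

### 2.2 Formal background and notations

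A set $Z$ of nodes is *ancestral* if it contains the parents of its members. A **causal pair** $(Z,i,j)$ of $\mathcal G$ consists of an ancestral set $Z$, a node $i\notin Z$ whose parents lie in $Z$, and a descendant $j\neq i$ of $i$. The pair is **blind** on an open set $\Omega$ of parameters if the law of $X_j$ given $X_Z$ stays the same when $\theta_i$ alone varies within $\Omega$.

A *tilt* of a law $\nu$ on $\mathbb R^n$ is a law proportional to $e^{\tau\cdot u}\nu(du)$. We write cgf for cumulant generating function. **Kibble's bivariate gamma law** is defined by
$$\mathbb E\,e^{sU+tV}=\big(1-s-t+(1-\rho)st\big)^{-\nu},\qquad \nu>0,\quad 0<\rho<1 .$$

We use the following standard facts.

**(F1)** Let $F_u$ be a family of functions whose values $F_u(x)$ are analytic in $u$, with $u$ in a connected manifold. Its rank at $u$ is the dimension of the span of its partial derivatives in $u$. The maximal rank $r$ is attained on a dense open set. Near a point of that set, $r$ of the values have independent differentials, and all other values are analytic functions of these. We call them *effective coordinates*. If $u\mapsto F_u$ is finite-to-one on an open set, then $r$ is the dimension of the manifold.

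**(F2)** Membership in a finite-dimensional space of functions amounts to linear conditions, each involving finitely many values. It is therefore preserved by differentiation, integration and analytic continuation in a parameter.

**(F3)** (Landau's theorem.) If a scalar cgf is finite near $0$ and extends analytically to an open interval containing $0$, then it is finite and equal to the extension on that interval.

**(F4)** Let $X$ have a positive lower semicontinuous density on an interval, and let $h$ be analytic and nonconstant. Then $h(X)$ has a density. That density is essentially unbounded if $h$ has a critical point $x_0$, because $\Pr(|h(X)-h(x_0)|<\epsilon)\ge c\sqrt\epsilon$.

**(F5)** Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable functions of one variable have one-sided limits in $[-\infty,\infty]$. Definable sets admit finite cell decompositions [van den Dries, 1998].

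**Proposition 1 (Imitation at equal capacity).** *If $\mathcal M'$ imitates $\mathcal M$, then $\dim\mathcal M'\ge\dim\mathcal M$. If equality holds, then:*

*i) on some nonempty open set $\Omega$, the effective coordinates of the $\mathcal G$-kernels and those of the $\mathcal H$-kernels are two analytic coordinate systems for $\{P_\theta:\theta\in\Omega\}$;*

*ii) if $\mathcal H\ne\mathcal G$, there is a causal pair $(Z,i,j)$ of $\mathcal G$ such that $Z$ is also ancestral in $\mathcal H$ and contains the $\mathcal H$-parents of $j$.*

*Proof.* The common zero set of any family of analytic functions on a connected manifold is a countable union of analytic submanifolds. Indeed, either all the functions vanish identically, or one function $F$ does not. In the second case the zeros of $F$ are covered by countably many hypersurfaces of the form $\{\partial^\alpha F=0,\ \nabla\partial^\alpha F\ne0\}$ in charts, and we use induction on the dimension.

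Apply this to the set of $(\theta,\eta)$ such that $P_\theta$ equals the density of $\mathcal M'$ with parameter $\eta$. By Sard's theorem, one of the submanifolds projects submersively to the $\theta$-space at some point. This gives an analytic solution $\eta(\theta)$ on an open set $\Omega$.

Shrink $\Omega$ and replace each $\theta_i$ by effective coordinates. Then $\Omega$ has dimension $D=\dim\mathcal M$, and $\theta\mapsto P_\theta$ is injective. Let $r_i$ be the maximal rank of the $i$-th $\mathcal H$-kernel as a function of $\theta$. These kernels together determine $P_\theta$, so (F1) gives
$$D\le\sum_i r_i\le\dim\mathcal M'.$$
In case of equality, their effective coordinates define an injective analytic map between open subsets of $\mathbb R^D$. It is a diffeomorphism after shrinking $\Omega$, which proves i). Moreover, each $r_i$ equals the dimension of its module. Hence the $\mathcal H$-kernels that occur include those of an open set of that module's parameters.

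For ii), take a maximal sequence of nodes that begins a topological order of both graphs, and let $Z$ be its set of nodes. Suppose $Z$ contains all nodes. Then at each node both kernels equal the conditional density given the predecessors. By analyticity, a module depends on each of its parents somewhere in every open set of parameters. So the parent sets agree and $\mathcal H=\mathcal G$.

Otherwise, choose $j\notin Z$ whose $\mathcal H$-parents lie in $Z$. By maximality, $j$ has a $\mathcal G$-parent outside $Z$. Following $\mathcal G$-parents outside $Z$ for as long as possible leads to the required node $i$. ∎

## 3 Reversible architectures

Let $(X,Y)$ have a lower semicontinuous density $P:I\times I'\to(0,\infty]$, whose marginal densities $p$ and $q$ are finite and analytic. Let $T:I\to\mathbb R^m$ and $S:I'\to\mathbb R^n$ be analytic. Assume that $1,T_1,\dots,T_m$ are linearly independent, and likewise $1,S_1,\dots,S_n$.

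We call $(X,Y)$ a **conjugate pair** with statistics $T,S$ if $T(X)$ and $S(Y)$ are dependent, their cgfs $\kappa_1,\kappa_2$ are finite near $0$, and
$$\log\mathbb E[e^{t\cdot S(Y)}\mid X=x]=\gamma(t)\cdot T(x)+\delta(t),\qquad \log\mathbb E[e^{s\cdot T(X)}\mid Y=y]=\alpha(s)\cdot S(y)+\beta(s)\tag{1}$$
for all $x,y$ and all $s,t$ in a neighborhood of $0$. The coefficients $\alpha,\beta,\gamma,\delta$ are analytic, being linear combinations of conditional cgfs. Dependence of $T(X)$ and $S(Y)$ is equivalent to $\gamma\not\equiv0$, and also to $\alpha\not\equiv0$.

The pair is **regular** in either of two cases:

- **(a)** $I=I'=\mathbb R$, and $\mathrm{span}(1,T)$ and $\mathrm{span}(1,S)$ are the polynomials of degree at most $m$ and $n$;
- **(b)** $P$ is analytic, and $P,T,S$ are definable in one o-minimal structure.

### 3.1 From equal capacity to conjugacy

**Proposition 2 (Reversibility forces conjugacy).** *Suppose that $\mathcal M'$ imitates $\mathcal M$, that $\dim\mathcal M'\le\dim\mathcal M$, and that $\mathcal H\neq\mathcal G$. Then there are a causal pair $(Z,i,j)$ and a nonempty open set $\Omega$ on which one of the following holds.*

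*i) The pair is blind.*

*ii) For every $\theta\in\Omega$ and almost every $z$, the pair $(X_i,X_j)$ given $X_Z=z$ is conjugate, with statistics that do not depend on $\theta$.*

*In case ii), the conjugate pair satisfies (a) if $\mathcal M$ is affine-closed. It satisfies (b) if $\mathcal M$ is tame and $d=2$.*

*Proof.* Take $\Omega$ and $(Z,i,j)$ from Proposition 1. Write $X=X_i$ and $Y=X_j$, and let $r$ collect the remaining variables outside $Z$. Fixing the law of $X_Z$ amounts to fixing the coordinates of the nodes of $Z$, in either system. The other coordinates split as $(a,b)$ for $\mathcal G$ and as $(\bar a,\bar b)$ for $\mathcal H$, where
$$P_\theta(x,y,r\mid z)=p_a(x\mid z)\,k_b(y,r\mid x,z)=q_{\bar a}(y\mid z)\,l_{\bar b}(x,r\mid y,z).\tag{2}$$
Fix reference values $x^\circ,y^\circ,r^\circ$. We write $[F]$ for a function of $(x,z)$, or of $(y,z)$, taken modulo functions of $z$. It is represented by the version that vanishes at the reference value.

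*Step 1: the exponential directions.* The map $a\mapsto[\log p_a]$ is injective, because densities are normalized. After shrinking $\Omega$ it is an immersion. Define
$$W=\bigcap_a\ \mathrm{span}\{\partial_{a_l}[\log p_a]\}_l .$$
Membership in one of these spans is expressed by the vanishing of minors that are analytic in $a$. So the intersection is the same over every nonempty open set of $a$.

Each $w\in W$ is the derivative of $[\log p_a]$ along an analytic vector field, which is linear in $w$. Following its flow for unit time, we find for each small $w\in W$ a point $a'$ near $a$ with
$$[\log p_{a'}]=[\log p_a]+w.\tag{3}$$
Define $\bar W$ from $q_{\bar a}$ in the same way.

*Step 2: fixing the odds ratio.* Put
$$\omega_\theta=\frac{P_\theta(x,y,r\mid z)\,P_\theta(x^\circ,y^\circ,r^\circ\mid z)}{P_\theta(x,y^\circ,r^\circ\mid z)\,P_\theta(x^\circ,y,r^\circ\mid z)} .$$
By (2), $\omega_\theta$ is a function of $b$ alone, and also a function of $\bar b$ alone. Shrink $\Omega$ so that it has constant rank.

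Fix any $\theta_0\in\Omega$, with coordinates $(a_0,b_0)$ and $(\bar a_0,\bar b_0)$. Let $L$ be the set of nearby points that have the same $\omega$ and the same law of $X_Z$. It is a manifold with two local product structures,
$$L=A\times B=\bar A\times\bar B.$$
Here $A$ and $\bar A$ are full neighborhoods of $a_0$ and $\bar a_0$, while $B$ and $\bar B$ are submanifolds.

A point of $L$ is determined by $(a,\bar a)$. This is the classical uniqueness of a law with given margins and odds ratio, and it can be checked as follows. Two points of $L$ have a density ratio $e^{\phi(x,z)+\psi(y,z)}$. If their margins agree, then for each $z$
$$\int(\tanh\phi+\tanh\psi)\,(e^{\phi+\psi}-1)\,dP_\theta(\cdot\mid z)=0 .$$
Both factors have the sign of $\phi+\psi$, so $\phi+\psi=0$.

It follows that $\dim L\le\dim A+\dim\bar A$, that is,
$$\dim\bar B\le\dim A.\tag{4}$$

*Step 3: translations of the cause family.* Evaluating (2) at $(y^\circ,r^\circ)$ gives
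$$[\log p_a]+[\log k_b(y^\circ,r^\circ\mid\cdot)]=[\log l_{\bar b}(\cdot,r^\circ\mid y^\circ,\cdot)].\tag{5}$$
For $b=b_0$ the left side is an immersion in $a$. Hence $a\mapsto\bar b(a,b_0)$ is an immersion of $A$ into $\bar B$. By (4) it is a local diffeomorphism.

So for $(a,b)\in L$ near $\theta_0$, there is an analytic $a^*(a,b)$ with $\bar b(a^*,b_0)=\bar b(a,b)$ and $a^*(a,b_0)=a$. By (5),
$$[\log p_{a^*(a,b)}]=[\log p_a]+w_b,\qquad w_b:=\Big[\log\frac{k_b(y^\circ,r^\circ\mid\cdot)}{k_{b_0}(y^\circ,r^\circ\mid\cdot)}\Big].$$
Differentiate along $B$. Each derivative of $w_b$ is tangent to the cause family at $a^*(a,b)$. As $a$ varies, these points fill an open set, so the derivative lies in $W$. Since $w_{b_0}=0$, we conclude that $w_b\in W$ for all $b\in B$ near $b_0$.

*Step 4: conjugacy.* Consider the point $(\bar a,\bar b_0)\in L$, and let $(a,b)$ be its other coordinates. Then
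$$p_ak_b=p_{a_0}k_{b_0}\,q_{\bar a}/q_{\bar a_0}.$$
Evaluating at $(y^\circ,r^\circ)$ gives $[\log(p_a/p_{a_0})]=-w_b\in W$. Integrating over $(y,r)$ identifies $p_a/p_{a_0}$ as a conditional expectation. Together with the symmetric argument, we obtain
$$\Big[\log\mathbb E_{\theta_0}\Big(\frac{q_{\bar a}}{q_{\bar a_0}}\,\Big|\,x,z\Big)\Big]\in W,\qquad \Big[\log\mathbb E_{\theta_0}\Big(\frac{p_{a}}{p_{a_0}}\,\Big|\,y,z\Big)\Big]\in\bar W\tag{6}$$
for all $\bar a$ near $\bar a_0$ and all $a$ near $a_0$.

For fixed $z$, let $T$ and $S$ be bases of $\{w(\cdot,z):w\in W\}$ and $\{w(\cdot,z):w\in\bar W\}$. Inserting the tilts (3) into (6) gives (1). These tilts also show that the cgfs are finite near $0$.

*Step 5: dependence.* If $\partial\bar a/\partial a$ vanishes on $\Omega$, the pair is blind on any box in $\Omega$. Otherwise, shrink $\Omega$ so that this derivative vanishes nowhere. Then some $a$ near $a_0$ gives $q_{\bar a(a,b_0)}\ne q_{\bar a_0}$. By analyticity, these two densities differ for almost every $z$.

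Their ratio is the second conditional expectation in (6). For such $z$, replacing $a_0$ by $a$ therefore changes the law of $S(Y)$ by a nonzero tilt. This would be impossible if $\gamma\equiv0$, since the law of $S(Y)$ given $X=x$ would not depend on $x$. So $T(X)$ and $S(Y)$ are dependent. The density of $(X,Y)$ given $z$ is positive, and it is lower semicontinuous by Fatou's lemma. This proves ii).

*Step 6: regularity.* Suppose that $\mathcal M$ is tame and $d=2$. Every small element of $W$ or $\bar W$ is, up to a constant, a difference $\log P_{\theta}-\log P_{\theta_0}$. It is therefore definable, and (b) holds.

Suppose that $\mathcal M$ is affine-closed. Apply an affine map near the identity to the output of module $i$. It carries each $p_a$ to some $p_{a'}$. The map $a\mapsto a'$ is a local analytic diffeomorphism, since effective coordinates are values of the kernel and the affine map is invertible. So the affine map carries tangent spaces to tangent spaces and preserves $W$. Applied to module $j$, an affine map acts in the same way on the law $q_{\bar a}$ of $Y$ given $z$, and preserves $\bar W$.

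Thus $\mathrm{span}(1,T)$ is invariant under $d/dx$ and $x\,d/dx$. By the first invariance it consists of exponential polynomials. The second operator raises the degree of the coefficient of $e^{\mu x}$ whenever $\mu\ne0$, so only polynomials occur. Invariance under $d/dx$ now gives all polynomials of degree at most $m$. The same argument applies to $S$, and (a) holds. ∎

### 3.2 Scalar statistics

**Proposition 3 (Scalar conjugate pairs; cf. [Bar-Lev et al., 1994]).** *If $m=n=1$, then after affine changes of $T$ and $S$, the law of $(T(X),S(Y))$ is Gaussian or Kibble's bivariate gamma.*

*Proof.* By (1), the joint cgf is
$$\kappa(s,t)=\kappa_1(s+\gamma(t))+\delta(t)=\kappa_2(t+\alpha(s))+\beta(s).\tag{7}$$
Hence $\kappa_{st}=\kappa_1''(s+\gamma(t))\,\gamma'(t)=\kappa_2''(t+\alpha(s))\,\alpha'(s)$, which is not identically zero. Put $R_l=(\log\kappa_l'')''/\kappa_l''$. Wherever $\kappa_{st}\neq0$,
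$$R_1(s+\gamma(t))=\frac{(\log|\kappa_{st}|)_{st}}{\kappa_{st}}=R_2(t+\alpha(s)).$$
The two arguments are independent local coordinates, because $\alpha'\gamma'=\kappa_{st}^2/(\kappa_{ss}\kappa_{tt})<1$. So $R_1$ and $R_2$ equal the same constant $R$. Integrating twice, each $\kappa_l''$ is a polynomial of degree at most two in $\kappa_l'$, with quadratic coefficient $R/2$.

By [Morris, 1982], such a law is an affine image of a normal or Poisson law ($R=0$), a binomial law ($R<0$), or a negative binomial, gamma or generalized hyperbolic secant law ($R>0$). The discrete laws are excluded by (F4).

If $R=0$, both $\kappa_l''$ are constant. Then $\kappa_{st}$ depends on $t$ alone and on $s$ alone, so it is constant and the law is Gaussian.

Let $R=2/\nu>0$. After an affine change, $e^{-\kappa_l(s)/\nu}$ is either $1-s$ or $\cos(s+s_l)/\cos s_l$. Let $E_l$ be $\mathrm{span}(1,s)$ or $\mathrm{span}(\cos s,\sin s)$ accordingly. By (7), $F=e^{-\kappa/\nu}$ lies in $E_1\otimes E_2$. It has rank two, by dependence. Suppose that $E_1$ is trigonometric, and consider the conditional cgf $u\alpha(s)+\beta(s)$ at a value $u=S(y)\neq0$.

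- If $E_2=\mathrm{span}(1,t)$, then $F=A(s)-tB(s)$ for a basis $A,B$ of $E_1$. The conditional cgf is $u(1-A/B)-\nu\log B$. By (F3), this formula holds between the two zeros of $B$ that surround $0$. At these zeros $A/B$ has simple poles, with infinite limits of opposite signs. So the cgf tends to $-\infty$ at a finite point, contrary to Jensen's inequality.
- If $E_2$ is trigonometric, then $F=\varrho(s)\cos(t+\varphi(s))$. By the rank condition, $\varrho>0$ and $\varphi$ are analytic on $\mathbb R$, with $\varrho$ periodic and $\varphi$ linear plus periodic. By (F3), the conditional cgf is finite on $\mathbb R$ and is linear plus periodic. Being convex, it is linear. So $T(X)$ is constant given $Y=y$, contrary to (F4).

By symmetry, neither space is trigonometric. Hence $F=1-s-t+(1-\rho)st$, where $\rho<1$ is the correlation and $\rho\ne0$. Finally, $\mathbb E[T\mid S]=\nu+\rho(S-\nu)$ is nonnegative for arbitrarily large $S$, so $\rho>0$. ∎

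### 3.3 Statistics of higher dimension

When $m\ge2$, the law of $T(X)$ lives on a curve. The bending of this curve lets us read the conditional density from its transform.

**Proposition 4 (Conditional laws are tilts).** *Consider a regular conjugate pair with $m\ge2$. For $x$ in a set of positive measure, the law of $S(Y)$ given $X=x$ is a tilt of the law of $S(Y)$.*

*Proof.* Write $f_y(x)=P(x,y)/q(y)$.

*Case (a).* For small $(s_1,s_2)$, the function $y\mapsto\log\mathbb E[e^{s_1X+s_2X^2}\mid y]$ lies in $\mathrm{span}(1,S)$. By (F2), this remains true on the whole half-plane $s_2<0$. So for all $x$ and all $\lambda>0$, the function
$$y\mapsto\log\Big(\sqrt{\lambda/\pi}\ \mathbb E[e^{-\lambda(X-x)^2}\mid y]\Big)$$
lies in $\mathrm{span}(1,S)$. As $\lambda\to\infty$, it converges to $\log f_y(x)$ for almost every $(x,y)$, by Lebesgue's differentiation theorem. Thus for almost every $x$, the function $y\mapsto\log f_y(x)$ agrees almost everywhere with an element of $\mathrm{span}(1,S)$. Bayes' formula gives the claim.

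*Case (b).* Put $K=n+1$.

*Step 1: choosing directions.* Since $m\ge2$, the vectors $T'(x)$ and $T''(x)$ are linearly independent at some $x$. So for an open set of $\xi\in\mathbb R^m$, the function $\xi\cdot T$ has a nondegenerate critical point at which $T'\ne0$. The set
$$\{(\xi,x):\xi\cdot T'(x)=0,\ T'(x)\ne0\}$$
is a definable manifold of dimension $m$. Its projection to $\xi$ is regular exactly where $\xi\cdot T''(x)\neq0$. By Sard's theorem and (F5), there is a ball $\Xi$ over which this manifold is a nonempty finite union of analytic graphs $x_l(\xi)$ of nondegenerate critical points.

The critical values $c_l(\xi)=\xi\cdot T(x_l(\xi))$ satisfy
$$\nabla c_l=T(x_l),\qquad \nabla^2c_l=-\frac{T'(x_l)T'(x_l)^{\top}}{\xi\cdot T''(x_l)}\neq0.\tag{8}$$
Any other critical point is one of the finitely many zeros of $T'$, and its critical value is linear in $\xi$. At an endpoint of $I$, the limit of $\xi\cdot T$ is finite on a linear subspace of directions. After shrinking $\Xi$, each endpoint limit is either infinite throughout $\Xi$ or linear in $\xi$.

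Let $\mathcal C$ be the finite set of all these critical values and finite limits, viewed as functions on $\Xi$. It contains a nonlinear function, so its convex hull has a nonlinear vertex $c$. A sum of $K$ elements of $\mathcal C$ equals $Kc$ only if every term is $c$. Shrink $\Xi$ so that this holds pointwise, and so that distinct elements of $\mathcal C$ take distinct values.

Fix $\xi\in\Xi$ and put $J=\{l:c_l=c\}$. By (8), the points $x_l$ with $l\in J$ share the same value of $T$ and the same sign of $\xi\cdot T''$.

*Step 2: isolating a singularity.* Let $g_y$ be the density of $\xi\cdot T(X)$ given $Y=y$. It is definable, and it is analytic outside the finite set $\mathcal C(\xi)$. Being integrable and definable, it tends to $0$ at $\pm\infty$. Each derivative has a limit there by (F5), and by induction that limit is $0$. Using smooth cutoffs, write
$$g_y=g_y^\infty+\sum_{c'\in\mathcal C}g_y^{c'}.$$
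Here $g_y^{c'}$ is supported within $\epsilon$ of $c'(\xi)$, and $g_y^\infty$ is smooth with all derivatives bounded.

Suppose that $\sum_{k=1}^KS(y_k)=\sum_{k=1}^KS(y_k')$. By (1),
$$g_{y_1}*\dots*g_{y_K}=g_{y_1'}*\dots*g_{y_K'}.$$
Expand both sides. The terms that contain a factor $g^\infty$ are smooth. For small $\epsilon$, only one of the other terms on each side has support within $2K\epsilon$ of $Kc(\xi)$, namely the term with all superscripts equal to $c$. Therefore
$$g^c_{y_1}*\dots*g^c_{y_K}-g^c_{y_1'}*\dots*g^c_{y_K'}$$
is smooth with compact support. Its Fourier transform decays faster than any power.

The preimage under $\xi\cdot T$ of the support of the cutoff at $c(\xi)$ is compact in $I$. Stationary phase therefore gives, as $\lambda\to\infty$,
$$\widehat{g^c_y}(\lambda)=\sqrt{2\pi/\lambda}\;e^{i\lambda c(\xi)\pm i\pi/4}\,\big(A(y)+o(1)\big),\qquad A(y)=\sum_{l\in J}\frac{f_y(x_l)}{|\xi\cdot T''(x_l)|^{1/2}}>0 .$$
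Comparing leading terms yields $\prod_kA(y_k)=\prod_kA(y_k')$.

*Step 3: conclusion.* We have shown that $\sum_k\log A(y_k)$ is a function of $\sum_kS(y_k)$. We now argue as in the Koopman–Pitman–Darmois theorem. The $K\times K$ Jacobian with rows $(S'(y_k),(\log A)'(y_k))$ has zero determinant for all $y_1,\dots,y_K$. The components of $S'$ are linearly independent, so $\log A\in\mathrm{span}(1,S)$.

Thus, under the normalized density $qA$, the law of $S(Y)$ is a tilt of its marginal law. On the other hand, $qA$ is a positive combination of the densities of $Y$ given $X=x_l$, for $l\in J$. By (1) these all give $S(Y)$ the same law, because the values $T(x_l)$ coincide. So the claim holds at $x_l(\xi)$, and these points cover an interval as $\xi$ varies. ∎

**Proposition 5 (Exponential polynomials as cgfs).** *Suppose that a law on $\mathbb R$ has a density, and that its cgf agrees near $0$ with an exponential polynomial $\Lambda$. Then the density is bounded and has support $\mathbb R$. Moreover, $\Lambda'$ is a diffeomorphism of $\mathbb R$, and $\Lambda(\lambda)\ge c\lambda^2-C$ for some $c>0$.*

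*Proof.* By (F3), the Laplace transform is entire and equals $e^\Lambda$.

We use the following observation. If an exponential polynomial $F$ is unbounded as $\lambda\to+\infty$, then $\sup_{[\lambda,\lambda+1]}|F|\ge c\lambda$ for large $\lambda$. Indeed, translation is a linear flow on the finite-dimensional span of the translates of $F$. By the Jordan form, an unbounded orbit of such a flow grows at least linearly.

The function $\mathrm{Re}\,\Lambda(i\lambda)$ is an exponential polynomial, and it tends to $-\infty$ by the Riemann–Lebesgue lemma. Since $\mathrm{Re}\,\Lambda(\zeta)\le\Lambda(\mathrm{Re}\,\zeta)$, there is a constant $M$ for which $h=M-\mathrm{Re}\,\Lambda$ is positive and harmonic on the strip $|\mathrm{Re}\,\zeta|<2$. Harnack's inequality gives $h(i\lambda')\le3h(i\lambda)$ whenever $|\lambda'-\lambda|\le1$. With the observation above, we get $h(i\lambda)\ge c'|\lambda|$ for large $|\lambda|$.

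So the characteristic function decays exponentially. The density is then bounded and analytic, and has support $\mathbb R$. Consequently $\Lambda'$ increases from $-\infty$ to $+\infty$, with $\Lambda''>0$. Applying the observation to $\Lambda'$ at both ends gives the quadratic bound. ∎

**Proposition 6 (Higher dimension forces Gaussianity).** *Consider a regular conjugate pair with $\max(m,n)\ge2$. There are diffeomorphisms onto $\mathbb R$, $f\in\mathrm{span}(1,T)$ and $g\in\mathrm{span}(1,S)$, such that $(f(X),g(Y))$ is Gaussian. Moreover, $\mathrm{span}(1,T)=\mathrm{span}(1,f,f^2)$ and $\mathrm{span}(1,S)=\mathrm{span}(1,g,g^2)$.*

*Proof.* By symmetry, assume $m\ge2$.

*Step 1: a translation equation.* Let $\tau(x)$ be the tilt parameter given by Proposition 4, and let $x_0$ be a non-isolated point of the set where it is defined. By (1), $\tau(x)$ lies in the interior of the domain of $\kappa_2$. Hence
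$$\tau(x)=(\nabla\kappa_2)^{-1}\big(\mathbb E[S(Y)\mid x]\big).$$
The conditional mean is affine in $T(x)$, so this formula extends $\tau$ analytically to an interval around $x_0$.

Put $v(x)=\tau(x)-\tau(x_0)$, and let $\Lambda$ be the cgf of $S(Y)$ given $X=x_0$. By analyticity, for $x$ near $x_0$ and $|t|<2\epsilon$,
$$\Lambda(t+v(x))-\Lambda(v(x))=\gamma(t)\cdot T(x)+\delta(t).\tag{9}$$
Restrict $x$ to an interval on which $|v(x)|<\epsilon/n$. Let $V$ be the span of the vectors $v(x)$. We have $V\ne0$, because $\gamma\not\equiv0$.

*Step 2: $V$ is a line.* We use the classical argument for the Levi-Civita equation. By (9), the translates $\Lambda(\cdot+v(x))$ are linear combinations of finitely many of them. Apply this $\ell=\dim V$ times in succession. On $|t|<\epsilon$, all the translates
$$\Lambda(\cdot+v(x_1)+\dots+v(x_\ell))$$
then lie in one finite-dimensional space. The sums $v(x_1)+\dots+v(x_\ell)$ cover an open subset of $V$, since the vectors $v'(x)$ span $V$.

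By (F2), for each nonzero $e\in V$ the derivatives $\partial_e^k\Lambda$, $k\ge0$, satisfy a linear relation with constant coefficients. So $\lambda\mapsto\Lambda(\lambda e)$ is an exponential polynomial. By Proposition 5 and (F4), $e\cdot S$ has no critical point and maps onto $\mathbb R$. If $\dim V\ge2$, we could choose $e$ orthogonal to $S'(y)$ at some $y$, a contradiction. Hence $V=\mathbb Re$, and $g=e\cdot S$ is a diffeomorphism onto $\mathbb R$.

*Step 3: the conditional laws.* Write $v(x)=f(x)e$ and $\Lambda_0(\lambda)=\Lambda(\lambda e)$. Let $\varpi$ be the law with cgf $\Lambda_0$. By (9),
$$f(x)=(\Lambda_0')^{-1}\big(\mathbb E[g(Y)\mid x]\big).$$
By Proposition 5, the right side is analytic on all of $I$. So (9) with $t=\lambda e$ extends to all $x\in I$. For every $x$, the law of $g(Y)$ given $X=x$ is therefore the tilt of $\varpi$ by $f(x)$, and $f$ is nonconstant.

Suppose $n=1$. Then $\varpi$ is itself a tilt of the marginal law of $g(Y)$. Relative to that marginal, the conditional laws have densities $u\mapsto\exp\{(f(x)+c)u+b(x)\}$. Their average over $x$ equals $1$ for almost every $u$. But this average is strictly convex where it is finite, a contradiction. So $n\ge2$.

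*Step 4: symmetry.* Since $n\ge2$, Steps 1–3 apply with the two variables exchanged. They give a diffeomorphism $\tilde f\in\mathrm{span}(1,T)$ onto $\mathbb R$ and a nonconstant analytic function $\tilde g$. The law of $\tilde f(X)$ given $Y=y$ is the tilt by $\tilde g(y)$ of a law as in Proposition 5.

Both $f(x)g(y)$ and $\tilde f(x)\tilde g(y)$ equal $\log P$ almost everywhere, up to a function of $x$ plus a function of $y$. Hence $f'(x)g'(y)=\tilde f'(x)\tilde g'(y)$, and $f$ is a nonconstant affine function of $\tilde f$. The law of $(f(X),g(Y))$ thus has the form
$$C\,e^{uu'}\,\pi(du)\,\varpi(du'),$$
where both $\pi$ and $\varpi$ satisfy Proposition 5.

Let $\Lambda_\pi$ be the cgf of $\pi$. Then $\int e^{\Lambda_\pi(u')}\varpi(du')<\infty$, so $\int e^{cu'^2}\varpi(du')<\infty$ for some $c>0$. It follows that
$$\mathrm{Re}\,\Lambda_0(\zeta)\le\Lambda_0(\mathrm{Re}\,\zeta)\le C'(1+|\zeta|^2).$$
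By the Borel–Carathéodory inequality, $\Lambda_0$ is quadratic. So $\varpi$ is Gaussian. The same holds for $\pi$, and hence for $(f(X),g(Y))$. The correlation $\rho$ of this pair satisfies $0<|\rho|<1$.

*Step 5: the statistics.* Differentiating (1) at $0$ shows that $\mathrm{span}(1,T)$ is invariant under the operator $w\mapsto\mathbb E[\mathbb E[w(X)\mid Y]\mid X]$. This operator is self-adjoint. Its eigenfunctions are the Hermite polynomials in the standardized $f$, with distinct eigenvalues $\rho^{2k}$. So the space is spanned by Hermite polynomials. Its elements have finite cgfs near $0$, which excludes degrees above two. The same applies to $S$. ∎

## 4 Identifiability

### 4.1 Identifying cause-effect relations

**Theorem 1 (The three exceptions).** *Let $\mathcal M$ be a tame or affine-closed architecture on $X\to Y$. Let $\mathcal M'$ be any architecture on $Y\to X$ with $\dim\mathcal M'\le\dim\mathcal M$. Then for almost every $\theta$, $\mathcal M'$ does not generate $P_\theta$, unless one of the following holds on a nonempty open set of parameters.*

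*i) **Blind:** the law of $Y$ does not depend on the parameters of the cause.*

*ii) **Gaussian:** $(f(X),g(Y))$ is Gaussian, for analytic diffeomorphisms $f,g$ onto $\mathbb R$ that do not depend on $\theta$.*

*iii) **Gamma:** $(f(X),g(Y))$ has Kibble's law up to scale factors, for analytic functions $f,g$ that do not depend on $\theta$.*

*If ii) holds, it holds for all $\theta$. For affine-closed $\mathcal M$, only i) and ii) need be allowed, with $f$ and $g$ the identity.*

*Proof.* Suppose that $\mathcal M'$ imitates $\mathcal M$ and that i) fails. By Proposition 2, $P_\theta$ is a regular conjugate pair for all $\theta$ in an open set, with fixed statistics $T,S$.

If $\max(m,n)\ge2$, apply Proposition 6. The monotone elements of $\mathrm{span}(1,f,f^2)$ are the affine functions of $f$. So $T$ determines $f$ up to an affine map, and $f$ can be chosen independently of $\theta$. The same holds for $g$.

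If $m=n=1$, apply Proposition 3. The range of $T$ is $\mathbb R$ in the Gaussian case and a half-line in the gamma case, so the same case occurs for all $\theta$. In the Gaussian case, $T$ and $S$ are diffeomorphisms by (F4). In the gamma case, the endpoint and orientation of each half-line are fixed, so the affine changes depend on $\theta$ only through scale factors.

In case ii), the log-density in the variables $(f,g)$ is a quadratic polynomial for an open set of $\theta$. By (F2), it is one for all $\theta$.

Finally, under (a) the space $\mathrm{span}(1,T)$ contains the identity function, which is monotone with range $\mathbb R$. This excludes the gamma case and makes $f$ affine. The same holds for $g$. ∎

**Each exception occurs.** In the three tame architectures below, the family of joint laws is invariant under exchanging $X$ and $Y$. Each is therefore imitated by its own mirror image.

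- *Blind.* $X$ is uniform on $(0,1)$ and $k_b(y\mid x)=1+b(2x-1)(2y-1)$, with $|b|<1$.
- *Gaussian.* The linear Gaussian model, with five parameters.
- *Gamma.* $X$ is gamma with shape $1/2$ and rate $a$. Draw a Poisson count $N$ with mean $b_1X$, and let $Y$ be gamma with shape $1/2+N$ and rate $b_2$. The joint density is proportional to
$$(xy)^{-1/2}\,e^{-Ax-By}\cosh\big(2\sqrt{Cxy}\big),$$
where $(A,B,C)=(a+b_1,\,b_2,\,b_1b_2)$ ranges over all positive triples with $C<AB$.

A bound on capacity is also necessary. Whenever the marginal density of $Y$ is analytic in $(\theta,y)$, the two anticausal factors of $P_\theta$ define an architecture of dimension at most $2\dim\mathcal M$ that generates every $P_\theta$.

### 4.2 Identifying multivariate causal structures

**Theorem 2 (General graphs).** *Let $\mathcal M$ be an affine-closed architecture on a DAG $\mathcal G$. Suppose that there is no causal pair $(Z,i,j)$ and nonempty open set of parameters on which either*

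*i) the pair is blind, or*

*ii) $(X_i,X_j)$ given $X_Z=z$ is Gaussian with nonzero correlation, for almost every $z$.*

*Let $\mathcal M'$ be any architecture on a DAG $\mathcal H\ne\mathcal G$ with $\dim\mathcal M'\le\dim\mathcal M$. Then for almost every $\theta$, $\mathcal M'$ does not generate $P_\theta$.*

*Proof.* Otherwise $\mathcal M'$ imitates $\mathcal M$. Since i) is excluded, Proposition 2 gives conjugate pairs of type (a), for an open set of $\theta$ and almost every $z$. As in the proof of Theorem 1, Propositions 3 and 6 show that these pairs are Gaussian in the original variables. They are dependent, so ii) holds, a contradiction. ∎

No skeleton is assumed known, and $\mathcal H$ need not be Markov equivalent to $\mathcal G$. Two consequences follow under the hypotheses of either theorem.

First, fix any countable list of competing architectures. For almost every $\theta$, every competitor in the list that generates $P_\theta$ on a wrong graph has *strictly more* effective parameters than $\mathcal M$.

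Second, suppose that the module placed at a node depends only on its number of parents, as in CGNN. Markov equivalent DAGs are connected by reversals of covered edges [Chickering, 1995], and each such reversal exchanges two in-degrees. So all graphs in a Markov equivalence class have the same dimension, and the true graph is generically identifiable within its class.

### 4.3 Generative neural networks

A **smooth CGNN** on $\mathcal G$ is defined by
$$X_i=f_i(X_{\mathrm{Pa}(i)},E_i;w_i)+\sigma_iE_i',\qquad E_i\sim U[0,1],\quad E_i'\sim\mathcal N(0,1),\quad\sigma_i>0,$$
with independent noise variables. Each $f_i$ is a fully connected network with biases, a linear output layer and a nonconstant real-analytic activation. Depths and widths are arbitrary, and $f_i$ need not be monotone in $E_i$.

**Corollary 1 (Smooth CGNNs are identifiable).** *Every smooth CGNN satisfies the hypotheses of Theorem 2.*

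*Proof.* Each kernel is an integral of Gaussian densities over $E_i\in[0,1]$, so it is positive and analytic. Shifting and rescaling the output layer, and rescaling $\sigma_i$, shows that the architecture is affine-closed. Fix a causal pair $(Z,i,j)$.

If $X_i$ given $z$ is Gaussian, then the bounded variable $f_i(z,E_i;w_i)$ has a quadratic cgf, so it is constant. By analyticity, this happens only on a null set of $(w_i,z)$. This excludes ii).

Suppose that the pair is blind on an open set. Fix $z$ and the scales $\sigma_l$. Replace each term $\sigma_lE_l'$, $l\notin Z$, by a constant $\mu_l$, and let $\Psi_w(\mu)$ be the resulting value of $\mathbb E\,e^{\sqrt{-1}X_j}$. This function is bounded, and it is analytic in $(w,\mu)$.

In the original model with output biases shifted by $\mu$, the same expectation is a Gaussian convolution of $\Psi_w$, evaluated at $\mu$. Let $w,w'$ be nearby weights in the open set that differ only at node $i$. By blindness, the Gaussian convolution of $\Psi_w-\Psi_{w'}$ vanishes for small $\mu$. It is analytic, so it vanishes for all $\mu$. Gaussian convolution is injective on bounded functions, so $\Psi_w=\Psi_{w'}$. By analyticity, $\Psi_w$ never depends on $w_i$.

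Now choose weights for which $X_i$ equals its output bias when $\mu=0$. Let each later node on a directed path from $i$ to $j$ be a nonconstant function of its predecessor alone. Then $X_j$ is a nonconstant analytic function of that bias, a contradiction. ∎

We finally consider the CGNN score. Let MMD denote the maximum mean discrepancy with a Gaussian kernel. It vanishes only between equal laws, and the empirical law $\widehat P_N$ of $N$ independent draws from $P$ satisfies $\mathbb E\,\mathrm{MMD}^2(\widehat P_N,P)\le1/N$ [Gretton et al., 2012].

**Corollary 2 (Consistency of the score).** *Use smooth CGNNs with one hidden layer of $n_h$ tanh units. For each DAG $\mathcal H$, fix a compact parameter set $\Theta_{\mathcal H}$, and let $|\mathcal H|$ be its number of edges. Suppose $\lambda_N\to0$ and $N\lambda_N\to\infty$. For almost every $\theta\in\Theta_{\mathcal G}$, with data drawn from $P_\theta$, the graph $\mathcal G$ is the unique minimizer over all DAGs of*
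$$\min_{\eta\in\Theta_{\mathcal H}}\mathrm{MMD}^2\big(\widehat P_N,P^{\mathcal H}_\eta\big)+\lambda_N|\mathcal H|$$
*with probability tending to one.*

*Proof.* We first compute the dimension. Consider an open set of weights on which a module's network is increasing in $E_i$ and *irreducible*. Irreducible means that the output weights are nonzero, and that the preactivations are nonconstant and distinct up to sign.

On this set the kernel determines $\sigma_i$, because a bounded variable has no nondegenerate Gaussian convolution factor. It then determines the law of $f_i(x,E_i)$, and hence $f_i$, which is its quantile function. An irreducible tanh network with one hidden layer is determined by its function up to permutations and sign changes [Sussmann, 1992]. By (F1), a module with $k$ parents therefore has dimension $n_h(k+3)+2$. The architecture on $\mathcal H$ has dimension
$$n_h|\mathcal H|+d(3n_h+2).$$

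By Corollary 1, for almost every $\theta$, no $\mathcal H\ne\mathcal G$ with $|\mathcal H|\le|\mathcal G|$ generates $P_\theta$. The map $\eta\mapsto P^{\mathcal H}_\eta$ is continuous in total variation, by Scheffé's lemma. So each of these compact models lies at a positive MMD from $P_\theta$, and its score converges to a positive limit.

The score of $\mathcal G$ is at most $O_P(1/N)+\lambda_N|\mathcal G|$, which tends to zero. Every graph with more edges scores at least $\lambda_N(|\mathcal G|+1)$. Since $N\lambda_N\to\infty$, the claim follows. ∎

## 5 Conclusion

We showed that comparing generative models of equal capacity identifies causal direction for almost all parameters, without restricting the form of the mechanisms. A tie requires either a blind pair or two mutually conjugate exponential families. For regular pairs of real variables, those families are Gaussian or gamma.

The results are generic in the parameters and rely on positive analytic densities. In particular, they do not cover the original ReLU networks without output noise. Open directions include i) classifying conjugate pairs of discrete or vector variables, where multinomial and Poisson models add further exceptions; ii) bounding the number of extra parameters that a wrong graph needs; and iii) allowing hidden confounders.

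## References

- S. Bar-Lev, D. Bshouty, P. Enis, G. Letac, I. Lu and D. Richards (1994). The diagonal multivariate natural exponential families and their classification. *Journal of Theoretical Probability* 7.
- O. Barndorff-Nielsen (1978). *Information and Exponential Families in Statistical Theory*. Wiley.
- J. Bodik and V. Chavez-Demoulin (2023). Identifiability of causal graphs under non-additive conditionally parametric causal models. arXiv preprint.
- D. M. Chickering (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.
- S. Darolles, C. Gourieroux and J. Jasiak (2006). Structural Laplace transform and compound autoregressive models. *Journal of Time Series Analysis* 27.
- A. P. Dawid and S. Lauritzen (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics* 21.
- A. Dhir, S. Power and M. van der Wilk (2024). Bivariate causal discovery using Bayesian model selection. *ICML*.
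- T. Galanti, O. Nabati and L. Wolf (2020). A critical view of the structural causal model. arXiv:2002.10007.
- D. Geiger and D. Heckerman (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Annals of Statistics* 30.
- O. Goudet, D. Kalainathan, P. Caillou, I. Guyon, D. Lopez-Paz and M. Sebag (2017a). Causal generative neural networks. arXiv:1711.08936.
- O. Goudet, D. Kalainathan, P. Caillou, I. Guyon, D. Lopez-Paz and M. Sebag (2017b). Learning functional causal models with generative neural networks. arXiv:1709.05321.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola (2012). A kernel two-sample test. *JMLR* 13.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf (2009). Nonlinear causal discovery with additive noise models. *NIPS*.
- A. Immer, C. Schultheiss, J. Vogt, B. Schölkopf, P. Bühlmann and A. Marx (2023). On the identifiability and estimation of causal location-scale noise models. *ICML*.
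- D. Janzing and B. Schölkopf (2010). Causal inference using the algorithmic Markov condition. *IEEE Transactions on Information Theory* 56.
- C. Morris (1982). Natural exponential families with quadratic variance functions. *Annals of Statistics* 10.
- Y. Ni (2026). Causal discovery beyond conditional independence: identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543.
- J. Peters, J. Mooij, D. Janzing and B. Schölkopf (2014). Causal discovery with continuous additive noise models. *JMLR* 15.
- S. Shimizu, P. Hoyer, A. Hyvärinen and A. Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
- H. Sussmann (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5.
- Q.-D. Tran, B. Duong, P. Nguyen and T. Nguyen (2025). Identifying causal direction via variational Bayesian compression. arXiv:2505.07503.
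- L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- A. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS* 9.
- J. Xi, H. Dance, P. Orbanz and B. Bloem-Reddy (2025). Distinguishing cause from effect with causal velocity models. arXiv:2502.05122.
- K. Zhang and A. Hyvärinen (2009). On the identifiability of the post-nonlinear causal model. *UAI*.
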